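# Tight Rates for the Best and Polyak Step Sizes in Non-Smooth System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Yalcin, Kim and Lavaei identify a linear system under sparse adversarial disturbances by taking one subgradient step per measurement. This paper determines how far their linear convergence rate can be improved. Let $p$ be the attack probability, $\rho$ the norm of the system matrix, and $\kappa$ the ratio of attack size to excitation. For $\kappa$ above a universal constant, the best and Polyak step sizes need
$$\Theta\!\left(\frac{\kappa^4\log\kappa}{(1-p)^2(1-\rho)^2}\right)$$
measurements per digit of accuracy in the worst case. The lower bound uses a second-order system and a chosen initial matrix, and its probability is bounded below in terms of $p$ alone. For large $\kappa$, we also show that $(1-\rho)^{-2}$ measurements are necessary for every step size sequence that never increases the error, provided that the subgradients are limits of gradients. At $\rho=1$, all of these rules can stall forever. In contrast, we prove that the underlying estimator is exact after polynomially many measurements, uniformly in $\rho\le1$.

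## 1 Introduction

System identification is the task of learning a dynamical system from an observed trajectory. Under independent zero-mean noise, least squares is well understood, and its sample complexity does not deteriorate as the system approaches marginal stability (Simchowitz et al., 2018). Disturbances designed by an adversary call for other estimators.

Non-smooth estimators can recover the system exactly when some of the disturbances vanish (Feng and Lavaei, 2021). Yalcin et al. (2024) and Zhang et al. (2025) proved this for every attack probability $p<1$ when the attack directions are centered. Kim and Lavaei (2025a, 2026) treated arbitrary directions when $p<1/2$. For linear systems, the general sample bounds in these works grow without limit as $\rho\to1$.

To avoid solving a conic program after each measurement, Yalcin, Kim and Lavaei (2025), henceforth YKL, take a single subgradient step on the current objective. After a burn-in period, their best and Polyak step sizes gain one digit of accuracy every $\mathcal O\big(\kappa^{10}p^{-2}(1-p)^{-2}(1-\rho)^{-2}\big)$ measurements. Kim and Lavaei (2025b) developed a stochastic variant for partially observed systems. We know of no lower bound for these methods.

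For a fixed sharp objective, rates governed by a squared condition number are classical (Polyak, 1969; Goffin, 1977). Slow zigzagging across a kink is also familiar (see Asl and Overton, 2020), and our examples use it. Those results do not say which condition numbers a persistently excited trajectory can produce, or whether a zigzag survives the arrival of random data.

***Our contribution is threefold.***

1. We find the worst-case linear rate of the best and Polyak step sizes up to universal constants, for $\kappa$ above a constant. The factor $\kappa^{10}/p^2$ improves to $\kappa^4\log\kappa$, and a second-order example rules out any further improvement.
2. We extend the lower bound $(1-\rho)^{-2}$ to step sizes chosen with hindsight. This result assumes large $\kappa$, bounded iterates, and subgradients that are limits of gradients. Each step must be a bounded multiple of the best one or must not increase the loss.
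3. We show that the estimator itself needs no stability margin. The blow-up as $\rho\to1$ is therefore caused by the algorithm.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The standard basis is $e_1,\dots,e_n$. For a vector $w\ne0$, we set $\hat w=w/\|w\|$, and $\hat 0=0$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences. We set $q=1-p$ and $1/0=\infty$.

## 2 Estimator and Disturbance Model

Consider the system of order $n$
$$x_{t+1}=\bar Ax_t+d_t,\qquad x_0=0,$$
with filtration $\mathcal F_t=\boldsymbol\sigma\{x_0,\dots,x_t\}$. The non-smooth estimator minimizes
$$f_T(A)=\sum_{t<T}\|x_{t+1}-Ax_t\|.$$

**Assumption 1 (Probabilistic sparsity).** $\mathbb P(d_t\neq0\mid\mathcal F_t)=p\in(0,1)$.

**Assumption 2 (Persistent excitation).** $\mathbb E[x_{t+1}x_{t+1}^\top\mid\mathcal F_t,d_t\neq0]\succeq\lambda^2I$, where $\lambda>0$.

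**Assumption 3 (Stability).** $\rho:=\|\bar A\|\le1$.

**Assumption 4 (Centered directions and sub-Gaussian lengths).** $\mathbb E[\hat d_t\mid\mathcal F_t]=0$ and $\mathbb E[e^{\|d_t\|^2/\sigma^2}\mid\mathcal F_t,d_t\ne0]\le2$.

This is the model of YKL, started at the origin and with $\rho=1$ allowed. As in their proofs, the sub-Gaussian condition applies to the length of the attack. The length may depend on the direction, so $d_t$ need not have zero mean. Let $\kappa=\sigma/\lambda$. Taking traces in Assumption 2 at $t=0$ gives $\kappa^2\ge n$.

## 3 Limits of the Subgradient Method

The algorithm of YKL starts from a matrix $A^{(1)}$ and iterates
$$A^{(T+1)}=A^{(T)}-\beta^{(T)}G_T,\qquad G_T\in\partial f_T(A^{(T)}).$$
Write $Z_T=A^{(T)}-\bar A$. Every subgradient has the form
$$G_T=\sum_{t<T}g_tx_t^\top,\qquad g_t\in\partial\|\cdot\|(Z_Tx_t-d_t).\tag{1}$$
The best and Polyak step sizes are
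$$\beta^{(T)}_{\rm best}=\frac{\langle G_T,Z_T\rangle}{\|G_T\|_F^2},\qquad \beta^{(T)}_{\rm Polyak}=\frac{f_T(A^{(T)})-f_T(\bar A)}{\|G_T\|_F^2}.$$
A step size with a zero denominator is set to zero. The best step size minimizes $\|Z_{T+1}\|_F$.

### 3.1 Burn-in Period without a Stability Margin

We first show that the objective becomes sharp at a time that remains bounded as $\rho\to1$.

**Definition 1.** For $\delta\in(0,1)$, let $T^{(burn)}=\lceil CN\log^3(2N/\delta)\rceil$, where $C$ is sufficiently large and
$$N=\frac{n\kappa^2}{pq}+\frac{\sqrt n\,\kappa^2K}{pq^2},\qquad K=\min\Big\{\frac1{1-\rho},\frac n{q^2}\Big\}.$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold. With probability at least $1-\delta$, for all $T\ge T^{(burn)}$ and all $Z\in\mathbb R^{n\times n}$,*
$$f_T(\bar A+Z)-f_T(\bar A)\ge\frac{c\,pq\,\sigma T}{\kappa^2\sqrt{\log2\kappa}}\|Z\|_F\qquad\text{and}\qquad\sum_{t<T}\|d_t\|\le3p\sigma T.$$

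In particular, $\bar A$ is the unique minimizer of $f_T$. Note that $N\le2n^{3/2}\kappa^2/(pq^4)$ for every $\rho\le1$. The proof is in Appendix B.

### 3.2 Subgradient Method with Best and Polyak Step Sizes

The worst-case rate is governed by
$$\Gamma:=\frac{(1-p)^2(1-\rho)^2}{\kappa^4\log2\kappa}.$$

**Corollary 2.** *Suppose that Assumptions 1–4 hold with $\rho<1$. With probability at least $1-\delta$, the best and Polyak step sizes both satisfy*
$$\|Z_{T+1}\|_F^2\le(1-c\Gamma)\|Z_T\|_F^2\qquad\text{for all }T\ge T^{(burn)}.$$

Indeed, by the subgradient inequality, either step lowers $\|Z_T\|_F^2$ by at least $(f_T(A^{(T)})-f_T(\bar A))^2/\|G_T\|_F^2$. Theorem 1 bounds the numerator from below. It also gives $\|G_T\|_F\le\sum_{t<T}\|x_t\|\le3p\sigma T/(1-\rho)$.

The next theorem shows that every factor in $\Gamma$ is necessary, including the logarithm.

**Theorem 3.** *Let $p\in(0,1)$, $\rho\in[0,1]$, $\kappa\ge C$, and $0<\epsilon\le D\le cq/\sqrt{\log\kappa}$. There are a system of order $2$ satisfying Assumptions 1–4 with these parameters and an initial matrix with $\|Z_1\|_F=D$ for which the following holds with probability at least $(p/4)^C$. Under either step size and any choice of subgradients,*
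$$\frac D2\exp\Big(-\frac{C(1-\rho)^2}{pq^2}-C\,\Gamma\,T\Big)\le\|Z_T\|_F\le2D\tag{2}$$
*for every $T$ at which the left-hand side is at least $\epsilon$.*

To see that this settles the rate, suppose that $\|Z_T\|_F\le\gamma^{T-T_0}\|Z_{T_0}\|_F$ held for all $T\ge T_0$, with probability $1-\delta$, for every admissible system and initial matrix. Here $T_0$ may be any function of $(n,p,\rho,\kappa,\delta)$. Taking $\delta<(p/4)^C$ and letting $\epsilon\to0$ in (2) forces $\log(1/\gamma)\le C\Gamma$.

When $\rho=1$ and $\epsilon\le D/2$, inequality (2) keeps the error at least $D/2$ forever, although $\bar A$ is eventually the unique minimizer of every $f_T$.

The construction, given in Appendix C, combines three effects:

- Biased attack lengths inflate one state coordinate by the factor $1/(1-\rho)$.
- The other coordinate is excited only by rare, large attacks.
- Most attacks are so short that they act like clean samples, except immediately after the rare ones. Only the weak coordinate therefore loses the factor $1-p$.

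### 3.3 Subgradient Method with General Step Sizes

The dependence on $\rho$ requires neither an adaptive adversary nor a special initial matrix. For $n\ge2$, set $\pi=4(n-1)/\kappa^2$ and $\bar A=\operatorname{diag}(\rho,0,\dots,0)$. Let the disturbances be i.i.d. and nonzero with probability $p$. Conditional on being nonzero, let
$$d_t=\begin{cases}e_1&\text{with probability }(1-\pi)/2,\\-e_1/2&\text{with probability }(1-\pi)/2,\\\text{uniform on }\{\pm e_2,\dots,\pm e_n\}&\text{with probability }\pi.\end{cases}\tag{3}$$

Let $V_T$ consist of the last $n-1$ columns of $Z_T$. We call $G_T$ a *limit of gradients* if it is a limit of gradients of $f_T$ at points tending to $A^{(T)}$. This holds automatically wherever $f_T$ is differentiable.

**Theorem 4.** *For each $p\in(0,1)$ there is a constant $C_p$ with the following property. If $n\ge2$, $\kappa^2\ge C_pn$ and $\rho\in[0,1]$, then system (3) satisfies Assumptions 1–4. With probability at least $3/4$, the statements below hold simultaneously for all initial matrices and all real step sizes, whenever the subgradients are limits of gradients. In both statements, $R=\max_{t\le T}\|Z_t\|_F$.*

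*(a) For every $T$,*
$$\|V_T-V_1\|_F\le C_pR\,\frac n{\kappa^2}\big(\log T+(1-\rho)T\big).$$

*(b) Let $\omega\ge1$. Suppose that every step satisfies $|\beta^{(t)}|\le\omega|\beta^{(t)}_{\rm best}|$ or $f_t(A^{(t+1)})\le f_t(A^{(t)})$. Then*
$$\|V_T-V_1\|_F\le C_p\,\omega(1+R)\frac{\sqrt n}{\kappa}\qquad\text{for all }T\le(1-\rho)^{-2}.$$

A run that never increases the error satisfies the hypothesis of (b) with $\omega=2$ and $R=\|Z_1\|_F$. Fix an initial error with $V_1\ne0$, and then fix a large $\kappa$ that does not depend on $\rho$. Every such run has error at least $\|V_1\|_F/2$ for the first $(1-\rho)^{-2}$ measurements, and forever if $\rho=1$. Knowledge of $\bar A$ and of all future data does not help.

Part (a) restricts only the size of the iterates. At $\rho=1$, with $n$, $p$, $R$ and $V_1\neq0$ fixed, halving $\|V_T\|_F$ takes $e^{\Omega(\kappa^2)}$ measurements. The estimator is exact after $\mathcal O(\kappa^2\log^3\kappa)$.

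Some restriction on the steps is necessary. On the same system, occasional long steps succeed where the best step size stalls.

**Proposition 5.** *Consider system (3) with $n=2$, $\rho=1$ and $\kappa^2\ge2C_p$. There is a step size rule, using the same information as the best step size, for which almost surely $\|Z_T\|_F=\mathcal O(T^{-1/2}\log T)$ from every initial matrix. The implied constant may depend on the run.*

Theorem 4 and Proposition 5 are proved in Appendices D and E.

## 4 Sample Complexity Comparison

The table compares the guarantees for the best and Polyak step sizes. Logarithms are omitted in the first row only.

| | YKL ($\rho<1$) | This paper |
|---|---|---|
| Burn-in, upper bound | $n^2\max\left\{\frac{\kappa^{10}}{q^2(1-\rho)^3},\frac{\kappa^4}{pq}\right\}$ | $\frac{n\kappa^2}{pq}+\frac{\sqrt n\kappa^2}{pq^2}\min\left\{\frac1{1-\rho},\frac n{q^2}\right\}$ |
| Measurements per digit, upper bound | $\frac{\kappa^{10}}{p^2q^2(1-\rho)^2}$ | $\frac{\kappa^4\log2\kappa}{q^2(1-\rho)^2}$ |
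| Measurements per digit, lower bound | none | $\frac{\kappa^4\log2\kappa}{q^2(1-\rho)^2}$ for $n=2$, $\kappa\ge C$ |

A subgradient step is much cheaper than solving a conic program, but each step waits for a new measurement. For fixed $n$, $p$ and large $\kappa$, the number of measurements needed by an exact solver stays bounded as $\rho\to1$. The number needed by these step sizes grows like $(1-\rho)^{-2}$.

## 5 Conclusion

We determined the worst-case linear rate of the best and Polyak step sizes as a function of $p$, $\rho$ and large $\kappa$. Its quadratic dependence on the stability margin persists for a broad class of step sizes, while the estimator needs no margin.

We make no claim that the burn-in bound is tight. Proposition 5 concerns a single family of systems, and it remains open whether long steps can remove the dependence on $\rho$ for every admissible system.

# Appendix

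## A Preliminaries

Let $\zeta_t=\mathbf 1\{d_t=0\}$ and $M_T=\sum_{k<T}\rho^k$. Monotonicity of $\rho^k$ and the bound $\rho^T\le1/(1+T(1-\rho))$ give
$$M_t\ge\frac tTM_T\quad(t\le T),\qquad\frac1{M_T}\le\frac1T+1-\rho.\tag{4}$$

We use five standard facts. All martingales start at zero and take values in a Euclidean space.

**(F1)** Let finitely many adapted variables $Y_i\in[0,1]$ have conditional means $\mu_i$. Then $e^{\mu_i/2-Y_i}$ has conditional mean at most $1$. Hence $\sum Y_i\ge\frac12\sum\mu_i-\Lambda$ with probability at least $1-e^{-\Lambda}$.

**(F2)** (Pinelis, 1994, Theorem 3.4.) Suppose that the increments of a martingale have norm at most $a$, and that their conditional second moments sum to at most $v$. Then its norm is at most $\sqrt{2v\Lambda}+a\Lambda$ with probability at least $1-2e^{-\Lambda}$.

**(F3)** (Chow, 1960.) For a martingale $S_l$ with increments $\xi_l$ and deterministic nondecreasing $w_l>0$,
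$$\mathbb P(\exists l:\|S_l\|>w_l)\le\sum_l\mathbb E\|\xi_l\|^2/w_l^2.$$

**(F4)** (Maximal inequality for averages.) For i.i.d. $Y_i\ge0$ with mean at most $\mu$, we have $\mathbb P(\exists l:\sum_{i\le l}Y_i>k\mu l)\le1/k$.

**(F5)** If $w\ne0$ and $g\in\partial\|\cdot\|(w+z)$, then $\|g-\hat w\|\le2\|z\|/\|w\|$.

## B Proof of Theorem 1

The first lemma says that a state is never large relative to the earlier states. Ghai et al. (2020) use a related "anomaly-free" property of marginally stable trajectories.

**Lemma 6.** *Suppose that $\rho\le1$ and $\|d_s\|\le\ell$ for $s<t$. Let $\tau\in(0,1]$ and $\sqrt\alpha=\ell\tau^{-1/2}\min\{1/(1-\rho),9n/\tau\}$. Then*
$$\tau_t:=x_t^\top\Big(\alpha I+\sum_{s<t}x_sx_s^\top\Big)^{-1}x_t\le\tau.$$

*Proof.* If the first term attains the minimum, use $\|x_t\|\le\ell/(1-\rho)$.

Otherwise set $\eta=e^{-\tau/(4n)}$, so that $1-\eta\ge\tau/(5n)$. Let $X$ and $U$ have columns $\eta^{k/2}x_{t-1-k}$ and $\eta^{k/2}d_{t-1-k}$ for $0\le k<t$. Since $x_0=0$, the matrix $Y=\bar AX+U$ satisfies $YY^\top=x_tx_t^\top+\eta XX^\top$.

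Let $F(X)=\log\det(I+XX^\top/\alpha)$. The singular values of its gradient have the form $2s/(\alpha+s^2)\le\alpha^{-1/2}$. Thus $F$ is $\sqrt{n/\alpha}$-Lipschitz in the Frobenius norm. Multiplication by $\bar A$ does not increase singular values, so
$$F(Y)\le F(X)+\sqrt{n/\alpha}\cdot\ell\sqrt{5n/\tau}\le F(X)+\tau/4.$$
The matrix determinant lemma gives
$$F(Y)\ge F(\sqrt\eta X)+\log(1+\tau_t)\ge F(X)-\tau/4+\log(1+\tau_t).$$
Hence $\log(1+\tau_t)\le\tau/2\le\log(1+\tau)$. ∎

**Lemma 7.** *Let finitely many martingale differences satisfy $\|\xi_t\|\le c_t$, where $c_t$ is $\mathcal F_t$-measurable. Suppose that surely $c_t^2\le w$ and $\sum\zeta_tc_t^2\le v$. Then $\|\sum\xi_t\|^2\le9\Lambda(v+w\Lambda)/q$ with probability at least $1-3e^{-\Lambda}$.*

*Proof.* Applying (F1) to $\zeta_tc_t^2/w$ gives $\sum c_t^2\le2(v+w\Lambda)/q$ with probability at least $1-e^{-\Lambda}$. Stop the martingale before this level is exceeded and apply (F2). ∎

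Fix $T\ge T^{(burn)}$ and set $\Lambda=\log(12T^4/\delta)$. Then $T\ge CN\Lambda^3$ for a constant $C$ as large as we wish, and $\log2\kappa\le\Lambda$. It suffices to prove both claims at this $T$ with failure probability at most $12T^2e^{-\Lambda}=\delta/T^2$.

**Step 1: Truncation.** Take $\ell=\sigma\sqrt\Lambda$ and $\tau=q^2/(432\Lambda)$ in Lemma 6, so that $\sqrt\alpha\le C\sigma\Lambda^2K/q$. With failure probability at most $2Te^{-\Lambda}$, we have $\|d_t\|\le\ell$ for all $t<T$.

In Steps 2 and 3, replace $x_t$ by zero once an earlier disturbance has violated this bound. The modified states are $\mathcal F_t$-measurable and surely satisfy the conclusion of Lemma 6.

**Step 2: Comparing the clean samples with all samples.** Define
$$W_t=\alpha I+\sum_{s<t}x_sx_s^\top,\qquad\Sigma_t=q\alpha I+\sum_{s<t}\zeta_sx_sx_s^\top.$$
We use the evolving normalization argument of Goranci et al. (2026). Let
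$$Q_t=\tau^{-1}W_t^{-1/2}\Big(\sum_{s<t}(q/2-\zeta_s)x_sx_s^\top\Big)W_t^{-1/2}.$$
The quantities $P=W_{t+1}^{-1/2}W_t^{1/2}$ and $w=W_{t+1}^{-1/2}x_t$ are $\mathcal F_t$-measurable, and
$$Q_{t+1}=PQ_tP^\top+(q/2-\zeta_t)ww^\top/\tau,\qquad PP^\top+ww^\top=I,\qquad\|w\|^2\le\tau.$$
The Golden–Thompson inequality and (F1) give $\mathbb E[\operatorname{tr}e^{Q_{t+1}}\mid\mathcal F_t]\le\operatorname{tr}e^{PQ_tP^\top}$. The matrix $PQ_tP^\top$ is a compression of $\operatorname{diag}(Q_t,0)$, so eigenvalue interlacing bounds this trace by $\operatorname{tr}e^{Q_t}+1$.

Therefore $\mathbb E\operatorname{tr}e^{Q_t}\le n+t$. With failure probability at most $2T^2e^{-\Lambda}$, we have $Q_t\preceq\Lambda I$ for all $t<T$. On this event $\Sigma_t\succeq(q/2-\tau\Lambda)W_t\succeq qW_t/4$, and hence
$$x_t^\top\Sigma_t^{-1}x_t\le\tau':=\frac q{108\Lambda}.\tag{5}$$

**Step 3: A dual certificate.** We use predictable weights, in the spirit of Deshpande et al. (2018). Let $\phi_t=\Sigma_t^{-1}x_t$ if (5) holds at all times up to $t$, and let $\phi_t=0$ otherwise.

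The Sherman–Morrison formula gives $\zeta_t\phi_t\phi_t^\top\preceq2(\Sigma_t^{-1}-\Sigma_{t+1}^{-1})$. Telescoping yields
$$\sum_{t>s}\zeta_t(x_s^\top\phi_t)^2\le2\tau',\qquad\sum_t\zeta_t\|\phi_t\|^2\le\frac{2n}{q\alpha}.$$
Moreover, $(x_s^\top\phi_t)^2\le\tau'^2$ for $s<t$, and $\|\phi_t\|^2\le\tau'/(q\alpha)$. Define the martingale sums
$$\psi_s=\sum_{s<t<T}(x_s^\top\phi_t)\hat d_t,\qquad E=q\alpha\sum_{t<T}\hat d_t\phi_t^\top.$$
By Lemma 7, with failure probability at most $3(T+1)e^{-\Lambda}$, we have $\|\psi_s\|\le1/2$ for all $s<T$ and $\|E\|_F^2\le27\Lambda n\alpha$.

On the events above, the states are unmodified and $x_t=\Sigma_t\phi_t$. Expanding $\Sigma_t$ gives
$$\sum_{t<T}\hat d_tx_t^\top=\sum_{s<T}\zeta_s\psi_sx_s^\top+E.$$
Convexity of the norm implies
$$\|Zx_t-d_t\|-\|d_t\|\ge\zeta_t\|Zx_t\|-\langle\hat d_t,Zx_t\rangle.\tag{6}$$
Summing over $t$, we obtain
$$f_T(\bar A+Z)-f_T(\bar A)\ge\frac12\sum_{t<T}\zeta_t\|Zx_t\|-\frac{C\sigma\sqrt nK\Lambda^{5/2}}q\|Z\|_F.\tag{7}$$

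**Step 4: Excitation of the clean samples.** Choose $L=C\sigma\sqrt{\log2\kappa}\ge2\sigma$ so that $18L^2e^{-L^2/\sigma^2}\le\lambda^2/2$. Fix a unit vector $z$ and let $X=|z^\top x_{t+1}|$. Conditional on $\mathcal F_t$ and $d_t\ne0$, we claim that
$$\mathbb E\min\{X,3L\}\ge\lambda^2/(6L).$$

If $|z^\top\bar Ax_t|\ge2L$, then $X\ge L$ with probability at least $1/2$, which suffices. Otherwise $X\le3\max\{L,\|d_t\|\}$. The event $\|d_t\|>L$ then contributes at most $18L^2e^{-L^2/\sigma^2}$ to $\mathbb EX^2\ge\lambda^2$. Off that event $X\le3L$, and the claim follows.

Thus $\zeta_{t+1}\min\{X/(3L),1\}$ has conditional mean at least $\mu:=pq\lambda^2/(18L^2)$ given $\mathcal F_t$. Applying (F1) along even $t$ gives $\sum_{t<T}\zeta_t|z^\top x_t|\ge L\mu T/4$ with failure probability at most $e^{-\mu T/12}\le e^{-(n+1)\Lambda}$.

Take a union bound over a $1/(8T^3)$-net of the sphere with at most $e^{n\Lambda}$ points. Since $\sum_{t<T}\|x_t\|\le T^2\ell$, the lower bound $L\mu T/8$ holds for every unit $z$. Minkowski's inequality, applied to the rows of $Z$, now gives
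$$\sum_{t<T}\zeta_t\|Zx_t\|\ge\frac{pq\lambda^2T}{144L}\|Z\|_F.$$
Because $T\ge CN\Lambda^3$, the last term of (7) is at most half of the first. This proves the first claim.

Finally, $\mathbb E[e^{\|d_t\|/\sigma}\mid\mathcal F_t]\le q+2e^{1/4}p\le e^{2p}$. The second claim therefore fails with probability at most $e^{-pT}\le e^{-\Lambda}$. The failure probabilities sum to at most $12T^2e^{-\Lambda}$. ∎

## C Proof of Theorem 3

Let $\theta$ be a sufficiently small universal constant. Here $O(\theta)$ denotes a scalar or vector whose norm is at most $\theta$ times a constant independent of $\theta$. Set
$$\sigma=2,\quad\lambda=\frac2\kappa,\quad s=\sqrt{\log\kappa},\quad\pi=\frac{\lambda^2}{s^2},\quad T_1=\Big\lceil\frac{20}{\theta^3}\Big\rceil,\quad J=\Big\lceil\frac{20}{\theta^2q}\Big\rceil.$$
Assume that $D\le\theta q/s$ and that $\kappa$ is large enough for $s\ge1$ and $\lambda^2\le\theta^3/20$.

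**Step 1: The system.** Let $\bar A=\operatorname{diag}(\rho,0)$ and write $x_t=(h_t,y_t)$. Conditional on an attack, the disturbance is drawn as follows.

- With probability $\pi$ it is a *probe* $\pm se_2$ with a fair sign. At the single time $t=T_1-2$, the probe instead has probability $1/2$ and length $1$.
- Otherwise its direction is $\pm e_1$ with a fair sign, and an independent coin shows heads with probability $\theta$. The length is $1$ if the sign is positive and the coin shows heads. It is also $1$ if $y_t\ne0$ and more than $J$ earlier times had $y\ne0$. In all other cases the attack is *short*, with length $\theta\epsilon2^{-t}$.

The directions are centered, and $\mathbb Ee^{\|d_t\|^2/4}\le e^{1/4}+\pi\kappa^{1/4}\le2$. The conditional covariance of an attack is diagonal, with entries at least $\theta/8$ and $\lambda^2$. Hence Assumptions 1–4 hold. Also, $|h_t|\le M_t$.

We condition on the following initial event: $d_0,\dots,d_{T_1-3}$ have direction $e_1$, $d_{T_1-2}=e_2$, and $d_{T_1-1}$ is short with direction $e_1$. Its probability is at least $(p/4)^{T_1}$.

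Write $Z_T=[u_T,v_T]$ by columns, and take $u_1=0$ and $v_1=De_1$. For $T<T_1$, every sample in $f_T$ has $Z_1x_t=0$, so both step sizes vanish. Thus $Z_{T_1}=Z_1$.

**Step 2: Estimates on the trajectory.** Let $\nu_T=T_1+p(T-T_1)_+$. For $T\ge T_1$, let $j_T$ count the probes in $[T_1,T)$, and define
$$a_T=\sum_{t<T}|h_t|,\qquad b_T=\sum_{t<T:\ \|d_t\|<1}|y_t|,\qquad r_T=\frac{b_T}{a_T}.$$

Let $I_t$ indicate an attack with direction $e_1$ whose coin shows heads. Each $I_t$ is independent of the past. Its mean is $\theta$ for $t\le T_1-3$, zero at the next two times, and in $[p\theta/4,p\theta]$ afterwards.

Number the times $t\ge T_1$ with $y_t\ne0$ by $i=1,2,\dots$. These are stopping times. At the $i$th one, set $\chi_i=\mathbf 1\{\|d_t\|<1\}$ and $\eta_i=(1-\chi_i)\operatorname{sign}(y_t)\hat d_t$. For $i\le J$, the variables $1-\chi_i$ are i.i.d. with mean at most $\theta$. For $i>J$, the pairs $(\chi_i-q,\eta_i)$ are martingale differences with second moment at most $2$. Let $w(l)=\min\{l,J\}+q(l-J)_+$.

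Each of the following five events has conditional probability at least $0.9$. The first two follow from (F4), and the others from (F3).

1. $j_T\le10\pi\nu_T$ for all $T$.
2. $\sum_{i\le l}(1-\chi_i)\le10\theta l$ for all $l\le J$.
3. $\|\sum_{J<i\le l}(\chi_i-q,\eta_i)\|\le\theta w(l)$ for all $l>J$.
4. $|\sum_{t<T}(I_t-\mathbb EI_t)|\le\theta^2\nu_T$ for all $T$.
5. $\big|\sum_{t<T}(I_t-\mathbb EI_t)|h_t|\big|\le\theta^2\nu_TM_T$ for all $T$.

Indeed, (F3) bounds the failure probability by $2/(\theta^2qJ)$ for event 3 and by $2/(\theta^3T_1)$ for each of events 4 and 5. We work on the intersection, which has conditional probability at least $1/2$.

Event 1 gives $1+sj_T\le\theta^3\nu_T$. Next, $\sum_{t<T}h_t=\sum_{t<T}M_{T-1-t}\langle d_t,e_1\rangle$, and the negative terms of the latter sum total at most $(j_T+1)M_T$ in magnitude. Since $\sum_{t<T/2}\mathbb EI_t\ge\theta\nu_T/8$, inequality (4) and event 4 imply
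$$a_T\ge\frac{M_T}4\Big(\frac\theta8-\theta^2\Big)\nu_T-\theta^3\nu_TM_T\ge\frac{\theta\nu_TM_T}{40}.\tag{8}$$
In particular $a_{T+1}\le2a_T$. The sequence $b_T$ is nondecreasing and satisfies $1\le b_T\le1+sj_T$. Therefore
$$r_TM_T\le\theta,\qquad r_T\le2r_{T+1}.\tag{9}$$

Call $t$ *irregular* if $y_t\ne0$ or $\|d_t\|\ge1$. Such a time has $I_t=1$, carries a probe, or follows a probe. Event 5 and (8) give
$$\sum_{t<T\text{ irregular}}|h_t|\le\theta a_T+\theta^2\nu_TM_T+2(j_T+1)M_T=O(\theta)a_T.\tag{10}$$

Events 2 and 3 give $|\sum_{i\le l}\chi_i-w(l)|\le11\theta w(l)$ and $\|\sum_{i\le l}\eta_i\|\le11\theta w(l)$. Since $w(l)\ge ql$, it follows that
$$\Big\|\sum_{t<T:\ \|d_t\|\ge1}y_t\hat d_t\Big\|=O(\theta)b_T,\qquad\sum_{t<T}|y_t|\le\frac{2b_T}q,\qquad b_T\le1+2s\,w(j_T).\tag{11}$$

We always have $w(j_T)\le10\pi\nu_T$. Once $\nu_T\ge J/(q\pi)$, we also have $w(j_T)\le11q\pi\nu_T$. This condition fails for at most $1+J/(pq\pi)$ values of $T\ge T_1$. Hence (8) and (11) give, with $C$ depending only on $\theta$,
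$$\sum_{t=T_1}^T(r_tM_t)^2\le C\Big(\frac1p+\frac{\pi s^2J}{pq}+q^2\pi^2s^2T\Big)\le C\Big(\frac1{pq^2}+\frac{q^2T}{\kappa^4\log\kappa}\Big).$$
Combining this with (4) and (9) yields
$$\sum_{t=T_1}^Tr_t^2\le4\theta^2+\frac{C(1-\rho)^2}{pq^2}+C\,\Gamma\,T.\tag{12}$$

**Step 3: One iteration.** Fix $T\ge T_1$ and drop the subscript $T$. Suppose that $\epsilon\le\|v\|\le D$, and that either $T=T_1$ or
$$\tfrac12r_{T-1}\|v\|\le\|u\|\le2r_{T-1}\|v\|.\tag{13}$$
By (9), $\|u\|\le4r\|v\|$. Thus, for all $t<T$,
$$|h_t|\|u\|\le4\theta\|v\|,\qquad\|Zx_t\|\le2sD\le2\theta q.$$
We estimate the two columns $G_u$ and $G_v$ of (1), and then the loss.

*First column.* If $T>T_1$, then (13) gives $a\|u\|\ge\epsilon/2$. At a regular time, (F5) gives $\|g_th_t-|h_t|\hat u\|\le2\theta\epsilon2^{-t}/\|u\|$. These errors sum to at most $8\theta a$.

If $T=T_1$, every regular time has $h_t\ge0$ and $g_t=-e_1$. In this case we interpret $\hat u$ as $-e_1$. In both cases, (10) gives
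$$G_u=a(\hat u+O(\theta)).$$

*Second column.* Suppose that $y_t\ne0$, so that $|y_t|\ge1$. If $\|d_t\|<1$, then $\|h_tu-d_t\|\le5\theta\|v\|$, and (F5) gives $g_ty_t=|y_t|(\hat v+O(\theta))$. If $\|d_t\|\ge1$, then (F5) gives $\|g_t+\hat d_t\|\le4\theta q$. By (11),
$$G_v=b(\hat v+O(\theta)).$$

*Loss.* The numerators of the two step sizes differ by
$$\langle G,Z\rangle-\big(f_T(\bar A+Z)-f_T(\bar A)\big)=\sum_{t<T}\big(\|d_t\|+\langle g_t,d_t\rangle\big)\ge0.$$
The short attacks contribute at most $4\theta\epsilon\le4\theta b\|v\|$. Any other attack contributes
$$\tfrac12\|d_t\|\|g_t+\hat d_t\|^2\le2\|Zx_t\|^2\le4\theta q\|Zx_t\|.$$
By (11), these terms total at most $4\theta q(a\|u\|+2b\|v\|/q)\le24\theta b\|v\|$.

Since $b/a\le\theta$, both step sizes therefore equal
$$\beta=(1+O(\theta))\frac{a\|u\|+b\|v\|}{a^2}.$$
The update becomes
$$u_{T+1}=-r\|v\|(\hat u+O(\theta)),\qquad v_{T+1}=v-\beta b(\hat v+O(\theta)),\qquad0<\beta b\le6r^2\|v\|.$$
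Hence $(1-7r^2)\|v\|\le\|v_{T+1}\|\le\|v\|$, and (13) holds at time $T+1$.

**Step 4: Induction.** As long as $\|v\|\ge\epsilon$, Step 3 applies and gives
$$\|v_{T+1}\|\ge D\exp\Big(-14\sum_{t=T_1}^Tr_t^2\Big),\qquad\|Z_{T+1}\|_F\le2D.$$
By (12), this lower bound is at least the left-hand side of (2) at time $T+1$. The induction therefore continues while that side is at least $\epsilon$. ∎

## D Proof of Theorem 4

In this appendix, constants may depend on $p$, and $\pi$ is small in terms of $p$. The attacks in (3) have centered directions, length at most $1$, and covariance at least $4\kappa^{-2}I$. Hence Assumptions 1–4 hold with $\sigma=2$ and $\lambda=2/\kappa$.

Write $x_t=(h_t,y_t)$ with $y_t\in\mathbb R^{n-1}$. Split $Z=[u,V]$ and $G=[G_u,G_V]$ accordingly. Let $j_T=\sum_{t<T}\|y_t\|$ and $T_0=1/(20\pi)$.

By (F4), with probability at least $0.95$, we have $j_T\le20\pi(T-1)$ for all $T$. Then $y_t=0$ for $t<T_0$. Since $\|G_V\|_F\le j_T$, the block $V$ does not move before $T_0$.

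**Step 1: The first column of the subgradient is large.** Define
$$a_T=\sum_{t<T}\zeta_t|h_t|-\Big\|\sum_{t<T}\hat d_th_t\Big\|-2j_TM_T.$$
When $y_t=0$, use the subgradient inequality and (6). At all other times use $\|g_t\|\le1$. For every $Z$ and every subgradient, this gives
$$\langle G_u,u\rangle\ge a_T\|u\|.\tag{14}$$
Replacing $V$ by zero changes the loss by at most $j_T\|V\|_F$. Thus (6) and the triangle inequality also give
$$a_T\|u\|-j_T\|V\|_F\le f_T(\bar A+Z)-f_T(\bar A)\le TM_T\|u\|+j_T\|V\|_F.\tag{15}$$

Let $\mu=\mathbb E\langle d_t,e_1\rangle\ge p/8$, $S_l=\sum_{t<l}(\langle d_t,e_1\rangle-\mu)$, and $\theta=pq/200$. By (F3), the following bounds hold for all $l$, with failure probability at most $C/T_0\le0.05$:
$$|S_l|\le\theta\max\{l,T_0\},$$
$$\max\Big\{\Big|\sum_{t<l}(\zeta_t-q)|h_t|\Big|,\ \Big\|\sum_{t<l}\hat d_th_t\Big\|\Big\}\le\theta\max\{l,T_0\}M_l.$$
For $T\ge T_0$, inequality (4) then gives
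$$\sum_{t<T}h_t=\mu\sum_{t<T}M_t+\sum_{k<T}\rho^kS_{T-1-k}\ge\Big(\frac p{32}-\theta\Big)TM_T.$$
Consequently $a_T\ge(pq/32-3\theta-40\pi)TM_T\ge cTM_T$.

By (14), $\|G_u\|\ge a_T$ whenever $u\ne0$. Since $a_T>0$, the objective contains a term $|h_t|\|u\|$ with $h_t\ne0$, so it is differentiable only where $u\ne0$. The bound $\|G_u\|\ge a_T$ therefore holds for every limit of gradients.

Writing $\Delta$ for the change in one iteration, we conclude that every real step size satisfies
$$\|\Delta V\|_F\le\frac C{TM_T}\|\Delta u\|\,\|G_V\|_F.\tag{16}$$

**Step 2: Part (a).** Insert $\|\Delta u\|\le2R$ and $\|G_V\|_F\le20\pi T$ into (16). By (4), $\|\Delta V\|_F\le CR\pi(1/T+1-\rho)$. Summing proves (a).

**Step 3: Part (b).** Both kinds of permitted step satisfy
$$\|\Delta u\|\le C\omega\big(\|u\|+Rj_T/a_T\big).\tag{17}$$
For a multiple of the best step, this follows from $\|\Delta u\|\le\omega|\langle G,Z\rangle|/\|G_u\|$. For a step that does not increase the loss, apply the lower bound in (15) to the new iterate and the upper bound to the old one.

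For $1\le t\le(1-\rho)^{-2}$, inequality (4) gives $M_t\ge\sqrt t/2$. Hoeffding's inequality gives $\mathbb P(h_t<\mu M_t/2)\le e^{-cM_t}$. Hence, with probability at least $0.95$, we have $h_t\ge\mu M_t/2$ for all $T_0\le t\le(1-\rho)^{-2}$.

If $u\neq0$ and $y_t\ne0$, then (F5) gives $\|g_t-\hat u\|\le2(1+\|V\|_F)/(h_t\|u\|)$. With $H_T=\sum_{1\le t<T}\|y_t\|/M_t$, we obtain
$$\|u\|\,\|G_V\|_F\le\|u\|\Big\|\sum_{t<T}y_t\Big\|+C(1+\|V\|_F)H_T.\tag{18}$$
This inequality is trivial when $u=0$.

Also, $j_T^2/a_T\le Cj_T/M_T\le CH_T$. By (16)–(18), the total movement of $V$ is at most $C\omega(1+R)\,\Xi$, where
$$\Xi=\sum_{T\le(1-\rho)^{-2}}\frac{\|\sum_{t<T}y_t\|+H_T}{TM_T}.$$
The variable $\Xi$ depends only on the trajectory.

The $y_t$ are independent and centered, so $\mathbb E\|\sum_{t<T}y_t\|\le\sqrt{\pi T}$. In the range of summation, $\mathbb EH_T\le4\pi\sqrt T$. By (4),
$$\mathbb E\,\Xi\le5\sqrt\pi\sum_{T\le(1-\rho)^{-2}}\big(T^{-3/2}+(1-\rho)T^{-1/2}\big)\le25\sqrt\pi.$$
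Markov's inequality gives $\Xi\le500\sqrt\pi$ with probability at least $0.95$. This proves (b). The four failure probabilities total at most $0.2$. ∎

## E Proof of Proposition 5

Write $Z=[u,v]$, and allow constants to depend on $p$ and $\kappa$. The rule is as follows.

- If $T$ is not a perfect square, take the *short step* $\beta=\langle G_u,u\rangle/\|G_u\|^2$.
- If $T$ is a perfect square and $T^2\|u\|\le\|v\|$, take the *long step* $\beta=\langle G_v,v\rangle/\|G_v\|^2$.
- Otherwise take $\beta=0$.

Almost surely, $h_t\ge\mu t/2$ for all but finitely many $t$, $j_T\le20\pi T$ eventually, and $\sum_{t<T}y_t=o(T^{2/3})$. Letting $T_0\to\infty$ in the martingale bounds of Appendix D shows that $a_T\ge cT^2$ eventually. The conclusion of Theorem 1 also holds eventually, because $\delta$ is arbitrary.

Hence, for all large $T$, all $Z$ and all subgradients,
$$\langle G_u,u\rangle\ge cT^2\|u\|,\qquad\langle G,Z\rangle\ge cT\|v\|,\qquad\|G_u\|\le T^2,\qquad\|G_v\|\le T.$$
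The proof of (18), with the finitely many exceptional times absorbed in the first term, gives
$$\|u\|\|G_v\|\le T^{2/3}\|u\|+C(1+\|v\|)\log T.$$

A short step therefore multiplies $\|u\|$ by at most $1-c$. It moves $v$ by at most
$$C\big(T^{-4/3}\|u\|+(1+\|v\|)T^{-2}\log T\big).$$
At a long step, $\langle G_v,v\rangle\ge(cT-1)\|v\|$. This step multiplies $\|v\|$ by at most $1-c$ and moves $u$ by at most $CT\|v\|$.

Let $\Phi_k=\|v\|+k^6\|u\|$ at time $T=k^2$. If the long step is skipped, then $\|v\|\le\Phi_k/k^2$. In either case, for large $k$ the next iterate satisfies $\|v\|\le(1-c)\Phi_k$ and $\|u\|\le Ck^2\Phi_k$.

The following $2k$ short steps shrink $u$ geometrically. They move $v$ by at most $o(1)\Phi_k+Ck^{-3}\log k$. For large $k$, it follows that
$$\Phi_{k+1}\le(1-c/2)\Phi_k+Ck^{-3}\log k.$$
Thus $\Phi_k=\mathcal O(k^{-3}\log k)$, and $\|Z_T\|_F=\mathcal O(k^{-1}\log k)$ for $k^2\le T<(k+1)^2$. ∎
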